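# Virtuous smoothing for every concave function

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Ambrosio, Fampa, Lee and Vigerske, and then Lee and Skipper, smoothed an increasing concave function having infinite slope at 0 by replacing it with a cubic on $[0,\delta]$. The known general guarantees that the result is a lower bound, and a better one than the shifted function, need hypotheses on the third derivative. We show that a suitable choice of $\delta$ makes these hypotheses unnecessary. For every such function that is $C^2$ away from 0, we give (i) an explicit rule that turns any sufficiently large slope at 0 into a $\delta$ whose smoothing has that slope and is an increasing concave lower bound, (ii) universal bounds on its curvature and average performance, and (iii) a proof that it dominates the shifted function for an unbounded set of slopes. We also show (iv) that no higher degree is universal in this way. For one real-analytic function, arbitrarily close to $\sqrt w$, no smoothing by quartics or higher-degree polynomials is a concave lower bound, for any $\delta$.

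## Introduction

Global solvers for mixed-integer non-linear programs call local solvers that expect twice continuously differentiable functions. Many concave building blocks $f$, such as $w^p$ with $0<p<1$, have infinite slope at 0. For the square root, [1] replaced $f$ on $[0,\delta]$ by the cubic that vanishes at 0 and matches $f$, $f'$ and $f''$ at $\delta$. We call the resulting function $g$ *virtuous* if it is increasing and concave and $g\le f$. Such a $g$ is a valid under-estimator that a solver can handle with secants and tangents. Its usual competitor is the *shift* $h(w):=f(w+\lambda)-f(\lambda)$, and the two are compared at equal slope, $g'(0)=h'(0)$.

Lee and Skipper [4] extended the construction to general $f$. They gave a sufficient condition $(T_\delta)$ for $g$ to be increasing and concave. For $f(w)=w^{1/q}$, they proved $g\le f$ for all integers $q\ge2$, and $h\le g$ for $2\le q\le 10{,}000$.

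The strongest results that we know are those of Xu, Lee and Skipper [6]. They characterized the concavity of $g$ for a given $\delta$. They proved $g\le f$ when $f'''$ is decreasing on $(0,\delta]$, and also when it first decreases and then increases, subject to endpoint conditions. Under further hypotheses on $f'''$ they proved $h\le g$, which settled all root functions. Both papers give examples in which the smoothing fails.

Each of those examples specifies a function together with a value of $\delta$. A modeler, however, is given only the function. So we ask:

*Does every concave function have a virtuous smoothing, if $\delta$ is chosen well? Can that smoothing also be made to beat the shift?*

Taking $\delta$ small is not enough. For the function of Example 12, more than 99% of the values of $\delta$ fail, at every scale. Nevertheless, the answer to both questions is yes.

In §1, we give the rule for choosing $\delta$ and prove that it always yields a virtuous smoothing. In §2, we bound the curvature and the average performance of that smoothing. In §3, we prove that it dominates the shift for arbitrarily large slopes. In §4, we show that the first question has a negative answer for every degree above three. In §5, we comment on extensions. One calculation is deferred to the Appendix.

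## 1. Choosing the smoothing parameter

### 1.1 The rule

We call $f:[0,+\infty)\to\mathbb R$ *admissible* if it is continuous, increasing and concave, $f(0)=0$, $f$ is $C^2$ on $(0,+\infty)$, and $f'(w)\to+\infty$ as $w\to0$. Throughout, $f$ is admissible and $\mu:=\lim_{w\to\infty}f'(w)\ge0$. Note that $f(w)/w>f'(w)>0$ for $w>0$.

The smoothing $g=g_\delta$ equals $f$ on $[\delta,+\infty)$. On $[0,\delta]$ it equals the unique $P(w)=Aw^3+Bw^2+Cw$ that matches $f$, $f'$ and $f''$ at $\delta$. From [4],
$$
A=\frac{f(\delta)}{\delta^3}-\frac{f'(\delta)}{\delta^2}+\frac{f''(\delta)}{2\delta},
\qquad
C=C(\delta)=\frac{3f(\delta)}{\delta}-2f'(\delta)+\frac{\delta f''(\delta)}2 ,
$$
and $(T_\delta)$ is the condition $A\ge0$.

Suppose that we want slope $M>\mu$ at 0. The equation $C(\delta)=M$ may have many solutions, and we need to pick a good one. Let
$$
\Phi_M(w):=\frac{2Mw-3f(w)+wf'(w)}{w^2},
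\qquad\text{so that}\qquad
\Phi_M'(w)=\frac{2\,(C(w)-M)}{w^2}. \tag{1.1}
$$
We say that $\delta$ is *selected by $M$* if it is a global maximizer of $\Phi_M$ on $(0,+\infty)$.

### 1.2 Increasing, concave, and a lower bound

**Theorem 1.** Let $f$ be admissible. Every $M>\mu$ selects at least one $\delta$. For each such $\delta$, we have $g_\delta'(0)=M$, the condition $(T_\delta)$ holds strictly, and $g_\delta$ is virtuous.

*Proof.* Let
$$
\Psi(w):=Mw-f(w),\qquad \psi(w):=\Psi(w)/w^2 .
$$
Then $\Phi_M=\psi-w\psi'$, and $\Phi_M\le2\psi$ because $wf'\le f$. The function $\psi$ is negative near 0, is positive for large $w$, and tends to 0 at infinity. So it attains a positive maximum
$$
b=b(M):=\max_{w>0}\psi(w).
$$
At a maximizer of $\psi$ we have $\Phi_M=b$. Since $\Phi_M\le2\psi$, the function $\Phi_M$ also attains its maximum, which we denote by $\beta\ge b$.

Let $\delta$ be selected. From $\Phi_M'=-w\psi''$ we get $\psi''(\delta)=0$. The tangent line of $\psi$ at $\delta$ is $\beta-Aw$, where $A:=-\psi'(\delta)$, and it matches $\psi$ to second order. Put
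$$
P(w):=Mw-\beta w^2+Aw^3 .
$$
Then $f-P=w^2(\beta-Aw-\psi)$ vanishes at $\delta$ together with its first two derivatives. So $P$ is the cubic of $g_\delta$, and $g_\delta'(0)=M$.

Next, we have
$$
\frac{f(w)-P(w)}{w^3}=\frac{\beta-\psi(w)}{w}-A,
\qquad
\frac{d}{dw}\,\frac{\beta-\psi(w)}{w}=\frac{\Phi_M(w)-\beta}{w^2}\le0 .
$$
Thus $(f-P)/w^3$ is non-increasing and vanishes at $\delta$. This gives $P\le f$ on $[0,\delta]$. It also gives $A\ge(\beta-\psi(w))/w$ for $w\ge\delta$, and the right side is positive for large $w$. So $A>0$.

Therefore, on $[0,\delta]$, we have $P''\le f''(\delta)\le0$, and then $P'\ge f'(\delta)>0$. Hence $g_\delta$ is concave and increasing. ∎

Assuming that $f'''$ is decreasing, [6, Theorems 7 and 10] proves two things: $C(\delta)$ is decreasing, and $g_\delta\le f$. Theorem 1 shows that these two conclusions are essentially equivalent.

**Corollary 2.** For an admissible $f$ that is $C^3$ on $(0,+\infty)$, the following are equivalent:

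1. $g_\delta\le f$ for all $\delta>0$;
2. $C(\delta)$ is non-increasing;
3. $g_\delta$ is virtuous for all $\delta>0$.

*Proof.* If $g_\delta\le f$, then expanding $f-P$ to the left of $\delta$ gives $f'''(\delta)\le6A$. Since $C'(\delta)=\frac\delta2(f'''(\delta)-6A)$, statement 1 implies statement 2.

Assume statement 2, fix $\delta$, and let $M:=C(\delta)$. By (1.1), $\delta$ maximizes $\Phi_M$. If we had $M\le\mu$, then $\Phi_M\le 2\psi$ would be negative everywhere and tend to 0 at infinity, so it would have no maximizer. Hence $M>\mu$, and Theorem 1 gives statement 3. Clearly statement 3 implies statement 1. ∎

## 2. Curvature and average performance

We will use the conjugate function
$$
E(y):=\sup_{w\ge0}\,\bigl(f(w)-yw\bigr).
$$
It is convex and non-increasing, is finite for $y>\mu$, and tends to 0 as $y\to\infty$. Where it is differentiable, $E'(y)=-w$ with $f'(w)=y$. Because $f$ has infinite slope at 0, *$E$ is positive everywhere*.

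Each tangent line of the convex function $\Psi$ has the form $mw-e$, with $e=E(M-m)>0$ and $m<M$.

**Lemma 3.** If $y<M$ and $E(y)$ is finite, then
$$
b(M)\ge\frac{(M-y)^2}{4E(y)} . \tag{2.1}
$$
If $mw-e$ is the tangent line of $\Psi$ at a selected $\delta$, then $m>0$ and
$$
b\le\beta\le\frac{m^2}{3e}\le\frac43\,b. \tag{2.2}
$$

*Proof.* We have $\psi(w)\ge(M-y)/w-E(y)/w^2$, and maximizing over $w$ gives (2.1). Next, $0<\beta=2m/\delta-3e/\delta^2$. So $m>0$ and $\beta\le m^2/(3e)$. The last inequality of (2.2) is (2.1) with $y=M-m$. ∎

**Proposition 4.** Let $M$ select $\delta$.

(a) If $v\le f$ is $C^2$ with $v(0)=0$ and $v'(0)=M$, then $\max_{[0,\delta]}|g_\delta''|\le\frac43\sup|v''|$.

(b) On $(0,\delta]$ we have $g_\delta(w)/f(w)\ge1-(1-w/\delta)^2$. So the average relative performance of [4] satisfies
$$
\frac1\delta\int_0^\delta\frac{g_\delta(w)}{f(w)}\,dw\ge\frac23 .
$$

(c) If $\bar M>M$ selects $\bar\delta$, then $\bar\delta<\delta$ and $g_{\bar\delta}\ge g_\delta$. As $M\to\infty$, we have $\delta\to0$, and $g_\delta\to f$ uniformly.

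*Proof.* (a) If $|v''|\le2L$, then $f\ge v\ge Mw-Lw^2$, so $b\le L$. On $[0,\delta]$, we have $|g_\delta''|\le2\beta\le\frac43\cdot2b$.

(b) Let $\ell(w):=e+f'(\delta)w$ be the tangent line of $f$ at $\delta$. The cubic $\ell-P$ has a double root at $\delta$, value $e$ at 0, and leading coefficient $-A$. So
$$
\ell-P=(\delta-w)^2\,(e/\delta^2-Aw)\le(1-w/\delta)^2\,\ell .
$$
The claim follows from $\ell\ge f$.

(c) Since $\Phi_{\bar M}-\Phi_M=2(\bar M-M)/w$ is decreasing, $\bar\delta\le\delta$. They differ because $C(\bar\delta)\ne C(\delta)$. On $[\bar\delta,+\infty)$, we have $g_{\bar\delta}=f\ge g_\delta$.

Let $\Delta:=\bar P-P$ be the difference of the two cubics. The linear function $(3\Delta-w\Delta')/w$ equals $2(\bar M-M)>0$ at 0, and it equals $\bar\delta\,(\beta-\Phi_M(\bar\delta))\ge0$ at $\bar\delta$. So $\Delta/w^3$ is non-increasing on $(0,\bar\delta]$. Since $\Delta(\bar\delta)\ge0$, we get $\Delta\ge0$ there.

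Finally, for each fixed $w>0$,
$$
M/w-f(w)/w^2\le\beta\le2\psi(\delta)\le2M/\delta .
$$
So $\limsup_{M\to\infty}\delta\le2w$. Hence $\delta\to0$, and $0\le f-g_\delta\le f(\delta)\to0$. ∎

## 3. Better bound than the shift

Write $h_\lambda(w):=f(w+\lambda)-f(\lambda)$. By concavity, $h_\lambda\le f$. A fair comparison with $g_\delta$ takes $M=f'(\lambda)$. Without further hypotheses, the cubic cannot win for every $\lambda$.

**Example 5.** Let $f$ be admissible and affine on each of a sequence of intervals accumulating at 0. If $\lambda$ is interior to one of them, then $h_\lambda(w)=Mw$ near 0. A concave $g_\delta\ge h_\lambda$ with slope $M$ at 0 would have $P(w)=Mw$. This is impossible, because $f(\delta)>\delta f'(\delta)$. So no $\delta$ works for these $\lambda$. ◇

But there are always arbitrarily small $\lambda$ for which it does win.

**Theorem 6.** For every admissible $f$, there is a sequence $\lambda_k\to0$ such that, for any $\delta_k$ selected by $f'(\lambda_k)$,
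$$
h_{\lambda_k}'(0)=g_{\delta_k}'(0)
\qquad\text{and}\qquad
h_{\lambda_k}\le g_{\delta_k}\le f\quad\text{on }[0,+\infty).
$$

We take $\lambda$ where a certain function sets a record. The record supplies a differential inequality, which does the work of a hypothesis on $f'''$. Using records to find regular scales of an irregular function is the idea behind Pólya peaks (see [2]).

### 3.1 Peaks

Fix $\eta:=1/500$ and $\alpha:=3+2\eta/5$. For $\frac25\le R\le1$, Bernoulli's inequality gives $R^{3-\alpha}-1\le\frac{2\eta}5(R^{-1}-1)\le\eta(1-R^3)$. Equivalently,
$$
R^{-\alpha}\le(1+\eta)R^{-3}-\eta . \tag{3.1}
$$
Fix $\lambda_0$ with $f'(\lambda_0)>\mu$. On $(0,\lambda_0]$, define the continuous function
$$
W(\lambda):=\lambda\,E(f'(\lambda))^{1/2}\,b(f'(\lambda))^{\alpha/2}.
$$
We call $\lambda$ a *peak* if $f'(\lambda)>2f'(\lambda_0)$ and $W\le W(\lambda)$ on $[\lambda,\lambda_0]$.

To find peaks, we use Stampacchia's lemma [3, Chapter II, Lemma B.1]. It states that if $u\ge0$ is non-increasing on $[y_0,+\infty)$ and
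$$
u(x)\le L\,u(y)^{s}(x-y)^{-t}\qquad\text{for all }x>y\ge y_0,
$$
with constants $L,t>0$ and $s>1$, then $u$ vanishes at some point.

**Lemma 7.** There are arbitrarily small peaks.

*Proof.* It suffices to show that $W$ is unbounded, since then its maximizers on $[\epsilon,\lambda_0]$ tend to 0 with $\epsilon$.

Suppose that $W\le L$, and let $u:=E^{3/2}$. For $y\ge f'(\lambda_0)$ and almost every $x>y$, (2.1) gives
$$
-u'(x)\le\tfrac32L\,b(x)^{-\alpha/2}\le\tfrac32L\,2^\alpha\,u(y)^{\alpha/3}(x-y)^{-\alpha}.
$$
Integrating over $[x,+\infty)$ gives $u(x)\le L'u(y)^{\alpha/3}(x-y)^{1-\alpha}$ for a constant $L'$. Since $\alpha>3$, Stampacchia's lemma makes $E$ vanish somewhere, a contradiction. ∎

Now fix a peak $\lambda$, and put
$$
M:=f'(\lambda),\qquad E_0:=E(M)=-\Psi(\lambda),\qquad H(w):=Mw-h_\lambda(w)=\Psi(w+\lambda)+E_0 .
$$
Given a tangent line $mw-e$ of $\Psi$ with $m>0$, we *normalize* it by replacing $f(w)$ with $f(ew/m)/e$. The line becomes $w-1$. This change of units carries smoothings, shifts and selected points to their counterparts. It also preserves peaks (with $\lambda_0$ rescaled), because it multiplies $W$ by a constant.

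The number $\sigma:=4be/m^2$ is unchanged by normalizing, and $\sigma\ge1$ by (2.1).

**Lemma 8.** Suppose that $w-1$ is a tangent line of $\Psi$ and that $\sigma=4b\le\frac43$. Let $T:=E_0+\lambda$. For $0\le z\le\frac12$ and $c>0$, define
$$
I(z):=(1+\eta)\,\sigma^{3/2}\,\frac{(1-z)^{-2}-1}{2}-\eta z,
\qquad
K(z,c):=\max\left\{\frac{(c-1)^2(c+2)}{3c},\ \frac{I(z)}c-z\right\}.
$$
Then
$$
E(M-z)\le E_0+\lambda z+K(z,c)\,T, \tag{3.2}
$$
and, for all $w\ge0$,
$$
H(w)\ge zw-K(z,c)\,T,\qquad H(w)\ge w-1+T. \tag{3.3}
$$

*Proof.* Let $u(s):=E(M-s)$. Since $M>1$, for $0<s\le\frac12$ we have $M-s>M/2>f'(\lambda_0)$. So for almost every such $s$, the derivative $u'(s)$ is a point of $(\lambda,\lambda_0)$ at which $f'=M-s$.

By (2.1) with $y=M-1$, we have $b(M-s)/b(M)\ge R^2$, where $R:=(1-s)/\sqrt\sigma\in[\frac25,1]$. Because $\lambda$ is a peak,
$$
u'(s)\sqrt{u(s)}\le\lambda\sqrt{E_0}\;R^{-\alpha}.
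$$
Integrating and using (3.1), we get $u(z)^{3/2}\le\sqrt{E_0}\,\bigl(E_0+\frac32I(z)\lambda\bigr)$. By the arithmetic–geometric mean inequality,
$$
u(z)\le(c^2E_0)^{1/3}\left(\frac{E_0+\frac32I(z)\lambda}{c}\right)^{2/3}
\le\frac{c^3+2}{3c}\,E_0+\frac{I(z)}c\,\lambda .
$$
Since $c^3+2-3c=(c-1)^2(c+2)$, this gives (3.2).

By the definition of $E$, we have $H(w)\ge s(w+\lambda)-u(s)+E_0$ for $0\le s\le1$. Taking $s=z$, and then $s=1$ (where $u(1)=1$), gives (3.3). ∎

### 3.2 Proof of Theorem 6

By Lemma 7 and Theorem 1, it suffices to prove $h_\lambda\le g_\delta$ when $\lambda$ is a peak and $M=f'(\lambda)$ selects $\delta$. This is clear on $[\delta,+\infty)$. So we must show that
$$
H(w)\ge G(w):=Mw-P(w)=w^2(\beta-Aw)\qquad\text{for }0<w\le\delta .
$$
Let $d$ be a maximizer of $\psi$. The tangent line of $\Psi$ at $d$ is $2bdw-bd^2$.

**The range $w\le d/2$.** Normalize the tangent line at $d$. Then $\sigma=1$, $b=\frac14$ and $d=2$. So $w\le1$, and $G(w)\le w^2/3$ by (2.2).

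Suppose that $H(w)<w^2/3$. The second bound of (3.3) gives $T<1-w+w^2/3$. Lemma 13 in the Appendix provides $z\le\frac12$ and $c$ with
$$
K(z,c)\,(1-w+w^2/3)\le zw-w^2/3 .
$$
The first bound of (3.3) then gives $H(w)\ge w^2/3$, a contradiction.

**The range $w>d/2$.** Now normalize the tangent line at $\delta$ instead. By (2.2), we have $\frac14\le b\le\frac13$, so Lemma 8 applies. Take $z=\frac12$ and $c=2$. Since
$$
\tfrac12I(\tfrac12)-\tfrac12\le(1+\eta)\tfrac2{\sqrt3}-\tfrac12<\tfrac23,
$$
we have $K(\frac12,2)=\frac23$. Hence
$$
H(w)\ge\frac w2-\frac23T,\qquad H(w)\ge w-1+T. \tag{3.4}
$$
Moreover, (2.1) and (3.2) give $\frac3{16}\le\frac1{16b}\le E(M-\frac12)\le\frac53T$, so $T\ge\frac9{80}$.

Next we bound $G$. The function $k(w):=(w-1)/w^2$ lies below $\psi$ and touches it at $\delta$. So $\beta-Aw$ is tangent to $k$ at $\delta$. Also $k''(\delta)\le\psi''(\delta)=0$, which means that $\delta\le3$.

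As $k$ is concave on $(0,3]$, its tangent line at 3, which is $\frac13-\frac w{27}$, lies above $\beta-Aw$ on $[0,\delta]$. Thus
$$
G(w)\le\widehat G(w):=\frac{w^2}3-\frac{w^3}{27}=w-1+\Bigl(1-\frac w3\Bigr)^3 .
$$
It remains to prove $H(w)\ge\widehat G(w)$ for $d/2<w\le3$. There are three cases.

*Case 1: $\frac53\le w\le3$.* Here $(1-w/3)^3\le\frac{64}{729}<\frac9{80}\le T$, so the second bound of (3.4) suffices.

*Case 2: $1\le w\le\frac53$.* Combining the bounds (3.4) with weights $\frac35$ and $\frac25$ gives $H(w)\ge(7w-4)/10$. The function $\widehat G$ is convex on this interval, and it is below this line at both endpoints:
$$
\widehat G(1)=\tfrac8{27}<\tfrac3{10},\qquad \widehat G(\tfrac53)=\tfrac23+\tfrac{64}{729}<\tfrac{23}{30}.
$$

*Case 3: $d/2<w<1$.* Write $\widehat G(w)=\gamma w^2$, with $\gamma:=(9-w)/27$, and suppose that $H(w)<\gamma w^2$. Let $S:=E_0+2bd\lambda$. Comparing $\Psi$ with its tangent line at $d$, at the points $\lambda$ and $\lambda+w$, we get
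$$
S\le bd^2,\qquad S\le\gamma w^2-bd\,(2w-d).
$$
The second inequality gives $S\le\gamma w$. Using $b\ge\frac14$, the two together give
$$
\frac S{2bd}\le\min\left\{\frac d2,\ \frac{2\gamma w^2}d+\frac d2-w\right\}\le\gamma w .
$$
For the last step, the first entry is at most $\gamma w$ when $d\le2\gamma w$. The second entry is convex in $d$, and it equals $\gamma w$ at both $d=2\gamma w$ and $d=2w$.

Consequently $T\le\max\{S,\,S/(2bd)\}\le\gamma w$. By (3.4),
$$
H(w)-\gamma w^2\ge w\left(\frac12-\frac{(9-w)(3w+2)}{81}\right)\ge w\left(\frac12-\frac{40}{81}\right)>0,
$$
a contradiction. ∎

## 4. Higher degree

Suppose that $f$ is $C^n$ on $(0,+\infty)$. Let $g_{n,\delta}$ equal $f$ on $[\delta,+\infty)$. On $[0,\delta]$, let it be the polynomial of degree at most $n+1$ that vanishes at 0 and matches $f,f',\dots,f^{(n)}$ at $\delta$. The cubic smoothing is the case $n=2$.

### 4.1 The lower bound survives

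**Proposition 9.** If $f$ is admissible and $C^n$ on $(0,+\infty)$, then $g_{n,\delta}\le f$ for arbitrarily small values of $\delta$.

Write $\varphi_{n,\delta}$ for the Taylor polynomial of order $n$ of $\varphi$ at $\delta$. The polynomial piece of $g_{n,\delta}$ is $w\,\varphi_{n,\delta}(w)$, where $\varphi(w):=f(w)/w$. So the proposition follows from the next lemma.

**Lemma 10.** Let $n\ge0$, and let $\varphi\in C^n(0,a]$ tend to $+\infty$ at 0. Then $\varphi_{n,\delta}\le\varphi$ on $(0,\delta]$ for some $\delta\in(0,a]$.

*Proof.* We use induction on $n$. For $n=0$, take a minimizer of $\varphi$. For $n\ge1$ and $0<w<\delta\le a$, let
$$
D(\delta,w):=\frac{\varphi(w)-\varphi_{n-1,\delta}(w)}{(\delta-w)^n},
\qquad
D(\delta,\delta):=\frac{(-1)^n\varphi^{(n)}(\delta)}{n!}.
$$
The function $D$ is continuous, and it tends to $+\infty$ as $w\to0$, locally uniformly in $\delta$. So $\kappa(\delta):=\min_{0<w\le\delta}D(\delta,w)$ is continuous. We need a $\delta$ with $\kappa(\delta)=D(\delta,\delta)$.

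Choose $L>\kappa(a)$. Applying the inductive hypothesis to $\varphi(w)-L(-w)^n$ gives a $\delta_0$ with $\kappa(\delta_0)\ge L$. Let $\delta$ minimize $\kappa$ on $[\delta_0,a]$, so that $\delta>\delta_0$. If $\kappa(\delta)=D(\delta,w)<D(\delta,\delta)$ for some $w<\delta$, then
$$
\frac{\partial D}{\partial\delta}(\delta,w)=\frac{n\,\bigl(D(\delta,\delta)-D(\delta,w)\bigr)}{\delta-w}>0 .
$$
So $\kappa$ is smaller just to the left of $\delta$, a contradiction. ∎

### 4.2 Concavity does not

**Theorem 11.** For each $\epsilon>0$, there is an admissible $f$, real-analytic with $f''<0$ on $(0,+\infty)$, such that $|f(w)/\sqrt w-1|<\epsilon$ for all $w>0$ and, for every $\delta>0$:

(a) $g_{3,\delta}$ is not a concave lower bound on $f$;

(b) $g_{n,\delta}$ is not concave for any $n\ge4$.

*Proof.* Define $r\in(0,1)$ by $(1+r)/(1-r)=10^5$, and consider the Poisson kernel
$$
F(\theta):=\frac{1-r^2}{1-2r\cos\theta+r^2}=1+2\sum_{j\ge1}r^j\cos j\theta .
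$$
Modulo $2\pi$, its only critical points are 0 and $\pi$. We have $F(0)=10^5$ and $F''(0)<0<F''(\pi)$. For a large $N$, let
$$
f(w):=\sqrt w\,\Bigl(1+2\sum_{j\ge1}\frac{r^j\cos(jN\log w)}{1+4j^2N^2}\Bigr).
\tag{4.1}
$$
Differentiating termwise gives $f''(w)=-\frac14w^{-3/2}F(N\log w)$. As $N\to\infty$, both $f(w)/\sqrt w$ and $2\sqrt w f'(w)$ tend to 1 uniformly. So for large $N$, only (a) and (b) remain to be proved.

Suppose that $g_{n,\delta}$ is concave, with $n\ge3$ and polynomial piece $P$. We first bound $P''$ in the complex plane. The polynomial $Q(x):=-4\delta^{3/2}P''(\delta x)$ is non-negative on $[0,1]$. For large $N$, independently of $n$ and $\delta$,
$$
\int_0^1xQ(x)\,dx=\frac{4\,(f(\delta)-\delta f'(\delta))}{\sqrt\delta}\le3 .
$$
Expand $xQ(x)=\sum_{j=0}^n(2j+1)c_jL_j(2x-1)$ in Legendre polynomials. Laplace's formula (see [5]) is
$$
L_j(\xi)=\frac1\pi\int_0^\pi\bigl(\xi+\sqrt{\xi^2-1}\cos t\bigr)^j\,dt .
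$$
It gives $|L_j|\le1$ on $[-1,1]$, and hence $|c_j|\le3$. It also gives $|L_j(\xi)|\le5^j$ for complex $|\xi|\le2$. Therefore $|Q(x)|\le6(n+1)^25^n\le6\cdot20^n$ for complex $|x-1|\le\frac12$.

It follows that the entire function $\Pi(s):=e^{3s/(2N)}Q(e^{s/N})$ satisfies
$$
|\Pi(s)|\le12\cdot20^n\qquad\text{for }|s|\le N/3. \tag{4.2}
$$
By Cauchy's estimates, for each fixed $n$, both $\Pi'(0)$ and $\Pi''(0)$ are $O(1/N)$, uniformly in $\delta$.

Choose $\theta\in[-\pi,\pi]$ congruent to $N\log\delta$ modulo $2\pi$. With $w=\delta e^{s/N}$, we have
$$
\Pi(s)-F(\theta+s)=4w^{3/2}(f-P)''(w), \tag{4.3}
$$
and this has a zero of order at least $n-1$ at $s=0$.

*Large $n$.* The function $1/F(\theta+s)$ is entire in $s$. It vanishes at $s_0:=-\theta+i\log r$, where $|s_0|<4$. On $|s|\le100$, it is bounded by an absolute constant $\Gamma$.

So $U(s):=1-\Pi(s)/F(\theta+s)$ is entire, has a zero of order at least $n-1$ at 0, and has $U(s_0)=1$. For $N\ge300$, the Schwarz lemma on $|s|\le100$ and (4.2) give
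$$
1\le25^{-(n-1)}\,(1+12\,\Gamma\cdot20^n).
$$
This is false for all $n\ge n_0$, where $n_0$ does not depend on $N$ or $\delta$.

*The range $4\le n<n_0$.* By (4.3), $F'(\theta)=\Pi'(0)$ and $F''(\theta)=\Pi''(0)$, so both are $O(1/N)$. But $|F'|+|F''|$ has a positive minimum. So this case is impossible for large $N$, which proves (b).

*The case $n=3$.* Suppose also that $g_{3,\delta}\le f$. Since $f-P$ has a zero of order at least four at $\delta$, we must have $(f-P)^{(4)}(\delta)\ge0$. Then (4.2) and (4.3) give
$$
F(\theta)=\Pi(0)\le96{,}000,\qquad F'(\theta)=O(1/N),\qquad F''(\theta)\le\Pi''(0)=O(1/N).
$$
If this happened for arbitrarily large $N$, then a limit point of the $\theta$'s would satisfy $F\le96{,}000$, $F'=0$ and $F''\le0$. There is no such point, which proves (a). ∎

The same function shows that, even for cubics, the choice of $\delta$ matters.

**Example 12.** Let $f$ be given by (4.1), let $P$ be its cubic at $\delta$, and let $\theta$ be as above. As $N\to\infty$, uniformly in $\delta$ and in $x\in[0,1]$,
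$$
\frac{P(\delta x)}{\sqrt\delta}=\frac{15x-10x^2+3x^3}8+\frac{1-F(\theta)}8\,x(1-x)^2+o(1).
$$
The first term is $\sqrt x+O((1-x)^3)$. Fix $x<1$ close to 1, and then take $N$ large. We get $P(\delta x)>f(\delta x)$ whenever $F(\theta)\le\frac12$.

Now $F(\theta)>\frac12$ forces $\sin^2(\theta/2)<(1-r^2)/(2r)$, and hence $|\theta|<0.009$. So in each period of $\log\delta$, less than 0.3% of the values give a lower bound. Yet by Theorem 1, these values realize every slope $M>0$. ◇

## 5. Extended use and open questions

The proof of Theorem 1 applies without change when $f'(0)$ is finite but too large for a solver, provided that $\mu<M<f'(0)$. The existence statements are also local at 0, because $\delta\to0$ as $M\to\infty$. So they apply to any concave function that agrees with an admissible one near 0, such as the entropy $-w\log w$.

The rule requires one univariate global maximization, which can be done before the model is solved. Theorem 6 holds at every peak. In particular, it holds for all small $\lambda$ when $W$ is non-increasing near 0.

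Two questions remain. We do not know the best constant in Proposition 4(b). It is at most $3/4$, because for $w^p$ every $\delta$ is selected and the average is $3/(4-p)$ (see [4]). We also do not know whether some other construction from the derivatives of $f$ at $\delta$, such as a rational one, always admits a virtuous $C^3$ smoothing. By Theorem 11, the polynomial construction does not.

## Appendix

**Lemma 13.** In the notation of Lemma 8, let $\sigma=1$. For $0<w\le1$, put $z:=2w/(3+w)$ and $c:=1+5w/9$. Then $z\le\frac12$ and
$$
K(z,c)\,\Bigl(1-w+\frac{w^2}3\Bigr)\le zw-\frac{w^2}3=\frac{w^2(3-w)}{3(3+w)} .
$$

*Proof.* The bound on $z$ is clear. We treat the two entries of $K$ separately.

The first entry is at most $(c-1)^2\le w^2/3$. This suffices, because
$$
(3+w)\Bigl(1-w+\frac{w^2}3\Bigr)=3-2w+\frac{w^3}3\le3-w .
$$

For the second entry, we have $\frac12\bigl((1-z)^{-2}-1\bigr)=6w/(3-w)^2$, and so
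$$
\frac{I(z)}c-z=\frac{w^2\,\bigl[\,72+42w-10w^2+18\eta(9-w)\,\bigr]}{(3-w)^2(9+5w)(3+w)} .
$$
Thus we need
$$
\bigl[\,72+42w-10w^2+18\eta(9-w)\,\bigr]\,(3-3w+w^2)\le(3-w)^3(9+5w).
$$
The term involving $\eta$ contributes at most $486\eta<1$ to the left side. Without that term, the right side minus the left side is
$$
27-18w+30w^2-36w^3+5w^4\ \ge\ 27-18w-6w^3\ \ge\ 3 . \qquad\blacksquare
$$
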